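\documentclass[letterpaper,10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\rb}{\bar r}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\map}{\mathcal{F}}
\newcommand{\lev}{\mathcal{L}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\comp}{comp}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Optimal context-aware fidelities and cost complexity in multi-fidelity
importance sampling and Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
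When a density is expensive to evaluate, its expectations can be estimated with
the help of surrogate densities whose costs grow with their fidelity.
Context-aware importance sampling adapts the fidelity to the error tolerance, but
its known cost bound, like those of multilevel Monte Carlo methods, grows at least
as fast as the reciprocal of the mean-squared error. This work determines, up to
constants, the smallest costs that any randomized method can achieve for a target
of given smoothness. The result holds for arbitrary surrogate costs and for
surrogate errors measured in any $L^r$ norm. It is attained by an importance
sampling estimator whose weights serve all bounded test functions and that needs
no smoothness of the surrogates. For Bayesian inverse problems with $d$ parameters
and a Lipschitz forward map, where model error $t$ costs $t^{-\gamma}$ with
$\gamma<2$, the cost of mean-squared error $\eps$ drops from order $\eps^{-1}$ to
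the optimal order $\eps^{-(d+\gamma)/(d+2)}$.
\end{abstract}

\noindent\textbf{\textsf{Keywords:}} multi-fidelity methods, importance sampling,
cost complexity, lower bounds, Bayesian inference

\section{Introduction}

How accurate a surrogate model should be depends on what is done with it
afterwards. Alsup and Peherstorfer \cite{AP} studied this question for
multi-fidelity importance sampling (MFIS) \cite{PCMW}. They fit a Laplace
approximation with $M$ evaluations of a surrogate density and weight its samples
with the high-fidelity density, which costs $C$ per evaluation. If a surrogate
with error $t$ costs $t^{-\gamma}$, then their main theorem \cite[Theorem~2]{AP}
gives mean-squared error (MSE) $\eps$ at costs of at most
\begin{equation}\label{eq:AP}
 \frac{CK_0'}{\eps}\exp\big(K_1\eps^{1/(1+\gamma)}\big)+M\eps^{-\gamma/(1+\gamma)},
\end{equation}
with constants $K_0',K_1$. The leading term is of order $C/\eps$ whichever
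surrogate is selected. We replace \eqref{eq:AP} by matching upper and lower
bounds. For a target on $\R^d$ with smoothness $s$ and surrogate errors measured
in $L^r$, our estimator has costs of order at most
\begin{equation}\label{eq:zeta}
 \min\big\{C\eps^{-d/(d+2s)},\ \eps^{-\zeta}\big\},\qquad
 \zeta=\max\left\{\frac{d+\gamma s}{d+2s},\ \frac{d+\gamma(s+d/r)}{2d+2s},\
 \frac{\gamma}{2}\right\},
\end{equation}
with a logarithmic factor for at most two values of $\gamma$. Neither exponent can
be lowered. The bound is a special case of Theorem~\ref{thm:main}, which gives the
optimal costs for every hierarchy of models, logarithms included. For the Bayesian
inverse problems of \cite[Section~4]{AP}, it applies with $s=1$ and $r=\infty$
without any additional hypothesis.

Three lines of earlier work are relevant. First, multilevel Monte Carlo
\cite{HS,Giles} has been applied to posterior expectations with Markov chains
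\cite{HSS}, ratio estimators \cite{SST}, sequential Monte Carlo \cite{BJLTZ}, and
recently optimal transport \cite{BDJ}. The benchmark for $r\ge2$ is
$\eps^{-\max\{1,\gamma/2\}}$, with a squared logarithm at $\gamma=2$. We improve
on it for $\gamma<2$ and recover it for $\gamma\ge2$. For $r<2$, we improve on the
multilevel exponent for every $\gamma$. Second, smoothness in the parameter has
been combined with model hierarchies through fitted control variates
\cite{P,EMRD}, higher-order quasi-Monte Carlo \cite{DGLS}, and Bayesian quadrature
\cite{MLBQ}. The fast rates in \cite{DGLS,MLBQ} rest on smooth integrands and on
bounds for derivatives of the differences between models, neither of which is
available here. Third, there is the complexity theory of integration. Bakhvalov
\cite{B} found the optimal number $\eps^{-d/(d+2s)}$ of exact evaluations, and
costs that depend on precision are treated in \cite{Plaskota}. Closest to our
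upper bound for $r\ge2$ is the work of Heinrich and Sindambiwe \cite{HS} on
integrals that depend smoothly on $d_1$ parameters. The first exponent in
\eqref{eq:zeta} appears there with $d_1/s$ in the role of $\gamma$; see \cite{H}
for Sobolev spaces. To our knowledge, the optimal costs for inexact evaluations of
a smooth target have not been determined before.

Our estimator uses the telescoping sum of multilevel methods, Bakhvalov's idea of
sampling only the residual of an approximation, and randomly shifted interpolation
as in \cite{H}. The first new ingredient handles surrogates that are accurate only
on average. Each surrogate is confined to a narrow band around an interpolant, and
the bands provide a control variate for the difference of two levels. The
resulting residual is small pointwise, because the target is smooth, and small in
$L^r$, because the surrogates are accurate. The control variate is a form of soft
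thresholding \cite{Donoho}, and on the finest levels we also truncate weights as
in \cite{Ionides}. The second ingredient is a family of targets with perturbations
hidden on many levels at once, each level having its own spatial scale. It extends
the bump constructions of Bakhvalov and of Assouad's method \cite{Tsybakov}.

Section~\ref{sec:setting} states the assumptions and relates them to those of
\cite{AP}. Section~\ref{sec:main} constructs the estimator and proves that it is
optimal. Section~\ref{sec:bip} treats Bayesian inverse problems, and
Section~\ref{sec:example} works out the rates for a heat conduction problem.

\section{Importance weights and problem formulation}\label{sec:setting}

Section~\ref{sec:notation} introduces weights and costs,
Section~\ref{sec:assumptions} describes the class of problems, and
Section~\ref{sec:problem} defines its cost complexity.

\subsection{Notation and problem setting}\label{sec:notation}

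Let $p=\tilde p/Z$ be a density on $\R^d$ with unknown normalizing constant $Z$.
We want to estimate $\E_p[f]$ for bounded measurable test functions $f$. The
available models are un-normalized densities $\tilde p_h$ with integrals $Z_h$,
indexed by a fidelity $h$. Model $h$ has an error level $\delta(h)\ge0$ and costs
$c(h)\ge1$ per evaluation. The index $h=0$ stands for the high-fidelity density,
so that $\tilde p_0=\tilde p$, $\delta(0)=0$, and $c(0)=C$. We call $(c,\delta)$
the hierarchy. The price of accuracy $t>0$ is the non-increasing function
\[
 \kappa(t)=\inf\{c(h):\delta(h)\le t\}\in[1,C].
\]
The two hierarchies in \cite{AP} are $c(h)=h^{-\beta}$, $\delta(h)=h^\alpha$ (we
take $h\le1$) and $c(h)=\beta^{1/h}$, $\delta(h)=\alpha^{-1/h}$. Both give
\begin{equation}\label{eq:power}
 \kappa(t)=\min\{C,t^{-\gamma}\},\qquad 0<t\le1,
\end{equation}
with $\gamma=\beta/\alpha$ and $\gamma=\log_\alpha\beta$, respectively.

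Our biasing density is $q(\theta)=\prod_{i}(\pi(1+\theta_i^2))^{-1}$. It is the
density of $T(u)$ when $u$ is uniform on $D=(0,1)^d$ and
$T(u)_i=\tan(\pi(u_i-1/2))$. An affine change of variables, for example one
obtained from a Laplace approximation, may be applied beforehand. We regard the
importance weights as functions on $D$,
\[
 w=(\tilde p/q)\circ T,\qquad w_h=(\tilde p_h/q)\circ T .
\]
With $Z(f)=\int_D(f\circ T)\,w$, we have $Z=Z(1)$ and $\E_p[f]=Z(f)/Z$. The norm
of $L^r(D)$ is denoted by $\|\cdot\|_r$.

\subsection{Assumptions on the target and the surrogates}\label{sec:assumptions}

Fix $s>0$, $r\in[1,\infty]$, and $A\ge1$.

\begin{assumption}[Target density]\label{as:target}
We have $0\le w\le A$ and $Z\ge1/A$. For every axis-parallel cube $Q\subset D$
with side length $a$, there is a polynomial $P$ of degree at most $s$ such that
\begin{equation}\label{eq:local}
 \sup_Q|w-P|\le Aa^s .
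\end{equation}
\end{assumption}

\begin{assumption}[Surrogate densities]\label{as:error}
Each $w_h$ is a Borel function with $\|w_h-w\|_r\le A\delta(h)$.
\end{assumption}

Condition \eqref{eq:local} expresses H\"older--Zygmund smoothness. For integer $s$
it is slightly weaker than boundedness of the derivatives of order $s$. The
hypotheses of \cite{AP} are stated for potentials, and the following proposition
translates them. The inequality between the potentials in (b) is
\cite[Assumption~3]{AP}. It leads to $r=1$, which is our reason for going beyond
$L^2$ errors.

\begin{proposition}\label{prop:potentials}
Let $\tilde p=\ee^{-\Phi}$ and $\tilde p_h=\ee^{-\Phi_h}$, and let
$\E_p[\exp(a_0\|\theta\|^2)]<\infty$ for some $a_0>0$. Let $s$ be a positive
integer, and let $\Phi\in\mathcal C^s$ have polynomially bounded derivatives of
order $s$. Put $\tau(\theta)=\|\theta\|^2+\tau_0$ with $\tau_0\ge0$. Then the
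following hold for sufficiently large $A$.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:target} is satisfied.
\item[(b)] If $\Phi_h\le\Phi+\delta(h)\tau$ and $Z_h\le(1+z_0\delta(h))Z$ for all
$h$ and a constant $z_0$, then Assumption~\ref{as:error} is satisfied with $r=1$.
\item[(c)] If $|\Phi_h-\Phi|\le\delta(h)\tau$, then the models with
$\delta(h)\le a_0/4$ satisfy Assumption~\ref{as:error} with $r=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
All derivatives of $\Phi$ up to order $s$ are polynomially bounded. Hence there is
a $k>0$ such that, for every $\theta$, we have $\Phi\le\Phi(\theta)+1$ on the ball
of radius $(2+\|\theta\|)^{-k}$ around $\theta$. Points $\theta'$ of this ball
satisfy $\|\theta'\|^2\ge\|\theta\|^2/2-1$. Integrating
$\tilde p(\theta')\exp(a_0\|\theta'\|^2)$ over the ball shows that
$\tilde p(\theta)$ is at most a polynomial times $\exp(-a_0\|\theta\|^2/2)$.

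Since $1/q$ is a polynomial and
$\partial_{u_i}=\pi(1+\theta_i^2)\partial_{\theta_i}$, every derivative of $w$ up
to order $s$ is bounded by a polynomial times $\tilde p$, and so it is bounded.
Taylor's theorem gives (a). In (b), we have
$(\tilde p-\tilde p_h)_+\le\delta(h)\tau\tilde p$ and therefore
\[
 \|w_h-w\|_1=2\int(\tilde p-\tilde p_h)_+\,\mathrm d\theta+Z_h-Z
 \le\delta(h)Z\,(2\E_p[\tau]+z_0).
\]
In (c), we have $|\tilde p_h-\tilde p|/q\le\delta(h)\,\tau\ee^{a_0\tau/4}\tilde p/q$,
and the factor after $\delta(h)$ is bounded.
\end{proof}

The growth condition and the condition on $Z_h$ are not part of
\cite[Theorem~2]{AP}. Remarks~\ref{rm:onesided} and~\ref{rm:literal} show that
\eqref{eq:AP} can be improved without them as well.

\subsection{Problem formulation}\label{sec:problem}

An \emph{instance} is a family $(w_h)_h$, with $w_0=w$, that satisfies
Assumptions~\ref{as:target} and~\ref{as:error}. A \emph{method} knows $d,s,r,A$,
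the hierarchy, and $f$. It makes queries $(h,u)$, each of which returns $w_h(u)$
and costs $c(h)$. The next query, the decision to stop, and the output $\hat f$
are measurable functions of a random seed and the earlier answers. As in
\cite{AP}, only model evaluations are charged. We let $\comp(\eps)$ be the infimum
of all budgets with the following property: for each $f$ with $|f|\le1$, some
method has expected costs within the budget and MSE at most $\eps$ on every
instance.

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that
depend only on $d,s,r,A$, and on $\gamma$ when \eqref{eq:power} is assumed. They
never depend on $\eps$ or $C$. We abbreviate
\[
 \sigma=s/d,\qquad \rb=\min\{r,2\},\qquad \mu=1+(2-\rb)\sigma,
\]
and write $r'=r/(r-1)$ when $1<r<2$.

\section{Context-aware importance sampling with optimal costs}\label{sec:main}

Section~\ref{sec:interp} recalls randomized interpolation, which
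Section~\ref{sec:bands} uses to split the weights into a cheap part and small
residuals. Section~\ref{sec:tradeoff} selects the fidelities and sample sizes and
proves the main theorem. Section~\ref{sec:procedure} lists the computational
steps.

\subsection{Randomized interpolation}\label{sec:interp}

For $N>0$, put $n=\lceil N^{1/d}\rceil$ and $k=\lfloor s\rfloor+1$, and divide $D$
into $n^d$ congruent cubes. Draw $U$ uniformly from $D$ and copy the grid
$\{(j+U)/k:j\in\{0,\dots,k-1\}^d\}$ into each cube by scaling and translation. Let
$\Pi_Nz$ be the piecewise tensor-product polynomial of degree $k-1$ in each
variable that interpolates a function $z$ at these $(kn)^d$ nodes. Estimates of
the following kind are known, see \cite[Section~3]{H}. A short proof is in
Appendix~\ref{app}.

\begin{lemma}\label{lem:interp}
Let $\Lambda=1+k^{kd}$. If $w$ satisfies \eqref{eq:local}, then
$|w-\Pi_Nw|\le\Lambda AN^{-\sigma}$ almost everywhere, for every $U$. For every
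Borel function $z$ and $1\le\rho\le2$, we have
$\E\|\Pi_Nz\|_\rho^\rho\le\Lambda^\rho\|z\|_\rho^\rho$.
\end{lemma}

\subsection{Confining the surrogate weights}\label{sec:bands}

Consider levels $\ell=0,\dots,L$ with accuracies $t_\ell=2^{-\ell}t_0\le1$,
fidelities $h_\ell$ with $\delta(h_\ell)\le t_\ell$, and numbers $N_\ell>0$. Write
$\proj_I(x)$ for the point of a closed interval $I$ that is nearest to $x$. On
each level, take three independent copies $\Pi^{(1)},\Pi^{(2)},\Pi^{(3)}$ of
$\Pi_{N_\ell}$ and define, pointwise on $D$,
\begin{equation}\label{eq:bands}
\begin{aligned}
 g_\ell&=\proj_{[0,A]}\Big(\med_{j=1,2,3}\Pi^{(j)}w_{h_\ell}\Big),
 &b_\ell&=\Lambda AN_\ell^{-\sigma},\\
 I_\ell&=[g_\ell-b_\ell,\,g_\ell+b_\ell]\cap[0,A],\qquad
 &v_\ell&=\proj_{I_\ell}(w_{h_\ell}),
\end{aligned}
\end{equation}
where $\med$ is the median. Put $S_0=g_0$ and $R_0=v_0-g_0$. For $\ell\ge1$, let
$I_\ell-I_{\ell-1}$ be the interval of all differences of points of $I_\ell$ and
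$I_{\ell-1}$, and put
\begin{equation}\label{eq:split}
 \Delta_\ell=v_\ell-v_{\ell-1},\qquad
 S_\ell=\proj_{I_\ell-I_{\ell-1}}(0),\qquad R_\ell=\Delta_\ell-S_\ell .
\end{equation}
Then $v_L=S+\sum_{\ell=0}^LR_\ell$ with $S=\sum_{\ell=0}^LS_\ell$. Once the
interpolants are stored, $S$ can be evaluated without calling any model. An
evaluation of $R_\ell$ calls at most the models $h_\ell$ and $h_{\ell-1}$.

\begin{lemma}\label{lem:bands}
On every instance, $|R_0|\le b_0$ and
$\E\|v_\ell-w\|_{\rb}^{2\rb}\lesssim t_\ell^{2\rb}$ for all $\ell$. For
$\ell\ge1$,
\[
 \max\{|S_\ell|,|R_\ell|\}\le|\Delta_\ell|\le A,\qquad
 |R_\ell|\le2(b_\ell+b_{\ell-1}),\qquad
 \E\|\Delta_\ell\|_{\rb}^{2\rb}\lesssim t_\ell^{2\rb}.
\]
\end{lemma}

\begin{proof}
Since $v_\ell\in I_\ell\subset[0,A]$, we have $|R_0|\le b_0$ and
$|\Delta_\ell|\le A$. Both $\Delta_\ell$ and $S_\ell$ belong to
$I_\ell-I_{\ell-1}$, which has length at most $2(b_\ell+b_{\ell-1})$, and $S_\ell$
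lies between $0$ and $\Delta_\ell$. This proves the pointwise bounds.

Let $z_j=\Pi^{(j)}(w_{h_\ell}-w)$. Lemma~\ref{lem:interp} gives
$|\Pi^{(j)}w_{h_\ell}-w|\le b_\ell+|z_j|$. An interval that contains two of three
numbers contains their median, and $w$ takes values in $[0,A]$. Hence
$|g_\ell-w|\le b_\ell+\med_j|z_j|$, and the distance from $w$ to $I_\ell$ is at
most $\med_j|z_j|$. Projections onto intervals are $1$-Lipschitz, so
\[
 |v_\ell-w|\le|w_{h_\ell}-w|+\med_j|z_j|
 \le|w_{h_\ell}-w|+\sum_{i<j}|z_iz_j|^{1/2}.
\]
Assumption~\ref{as:error} gives $\|w_{h_\ell}-w\|_{\rb}\le At_\ell$. By the
Cauchy--Schwarz inequality, independence, and Lemma~\ref{lem:interp},
\[
 \E\big\||z_iz_j|^{1/2}\big\|_{\rb}^{2\rb}
 \le\E\|z_i\|_{\rb}^{\rb}\ \E\|z_j\|_{\rb}^{\rb}\le(\Lambda At_\ell)^{2\rb}.
\]
The triangle inequality and $t_{\ell-1}=2t_\ell$ give both moment bounds.
\end{proof}

A single interpolant would control only the moment of order $\rb$. The median
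doubles this order, which is needed to bound the MSE when $r<2$.

\subsection{Trading off fidelities and numbers of samples}\label{sec:tradeoff}

\subsubsection{Levels, sample sizes, and the estimator}

Let $0<\eps\le1$. The accuracy of the coarsest level is
\begin{equation}\label{eq:star}
 t_0=N_*^{-\sigma}=\eps^{s/(d+2s)},\qquad\text{where}\quad
 N_*=\eps^{-1/(1+2\sigma)},\qquad\text{so that}\quad t_0^{\rb}/\eps=N_*^\mu .
\end{equation}
Let $L$ be the first index with $t_L\le\sqrt\eps$. If $r\ge2$, put $J=L$. If
$r<2$, define
\begin{equation}\label{eq:dagger}
 N_\dagger=\eps^{-1/(2+2\sigma)},\quad t_\dagger=N_\dagger^{-\sigma-1/r},
 \qquad\text{so that}\quad t_\dagger^r/\eps=N_\dagger^\mu,\quad
 t_\dagger/\sqrt\eps=N_\dagger^{1-1/r},
\end{equation}
and let $J$ be the first index with $t_J\le t_\dagger$. Comparing exponents shows
that $\sqrt\eps\le t_\dagger\le t_0$. Thus $J\le L$, $t_J>t_\dagger/2$, and
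$t_L>\sqrt\eps/2$. The case $J<L$ can occur only for $1<r<2$.

With $\kappa_\ell=\kappa(t_\ell)$, define $\Psi(\eps)=\Psi_1+\Psi_2$ by
\begin{equation}\label{eq:Psi}
 \Psi_1=\Bigg(\sum_{\ell=0}^{J}
 \Big(\frac{t_\ell^{\rb}\kappa_\ell^{\mu}}{\eps}\Big)^{1/(1+\mu)}\Bigg)^{1+1/\mu},
 \qquad
 \Psi_2=\Bigg(\sum_{\ell=J+1}^{L}
 \frac{t_\ell\,\kappa_\ell^{1/r'}}{\sqrt\eps}\Bigg)^{r'},
\end{equation}
where $\Psi_2=0$ if $J=L$. For $r\ge2$, this is the multilevel expression
$\eps^{-1}(\sum_\ell t_\ell\sqrt{\kappa_\ell})^2$ of \cite{Giles} with all levels
coarser than $t_0$ removed. The second sum corresponds to the Monte Carlo rate
$1-1/r$, as in multilevel methods in Banach spaces \cite{KNSV}.

Let $x_\ell\in(0,1]$ be the term of index $\ell$ in \eqref{eq:Psi} divided by the
sum in which it occurs. We set $N_\ell=x_\ell\Psi_1/\kappa_\ell$ for $\ell\le J$
and $N_\ell=x_\ell\Psi_2/\kappa_\ell$ for $\ell>J$. Substitution gives
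\begin{equation}\label{eq:alloc}
 \sum_{\ell=0}^L\kappa_\ell N_\ell=\Psi(\eps),\qquad
 t_\ell^{\rb}N_\ell^{-\mu}=x_\ell\,\eps\quad(\ell\le J),\qquad
 t_\ell^{r}N_\ell^{1-r}=x_\ell\,\eps^{r/2}\quad(\ell>J).
\end{equation}
We will use three consequences:
\begin{equation}\label{eq:N}
 N_0\ge N_*,\qquad N_\ell\gtrsim1\quad(\ell\le L),\qquad
 N_{\ell+1}\le2^{-\rb/(1+\mu)}N_\ell\quad(\ell<J).
\end{equation}
The first two follow from $x_\ell\le1$ and $\sqrt\eps/2<t_\ell\le1$. The third
holds because $N_\ell$ is proportional to $(t_\ell^{\rb}/\kappa_\ell)^{1/(1+\mu)}$
for $\ell\le J$ and $\kappa_\ell$ is non-decreasing in $\ell$.

Choose $h_\ell$ with $\delta(h_\ell)\le t_\ell$ and $c(h_\ell)\le2\kappa_\ell$.
Put $\bar R_\ell=R_\ell$ for $\ell\le J$. For $\ell>J$, let $\bar R_\ell$ be the
projection of $R_\ell$ onto $[-N_\ell\sqrt\eps,N_\ell\sqrt\eps]$. Let
$m=\lceil1/\eps\rceil$ and $m_\ell=\lceil N_\ell\rceil$, and draw points $u_i$ and
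$u_{\ell,i}$ uniformly from $D$, independently of each other and of the
interpolants. The estimator is
\begin{equation}\label{eq:est}
 \hat f_\eps=\frac{\hat Z(f)}{\max\{\hat Z(1),1/A\}},\qquad
 \hat Z(f)=\frac1m\sum_{i=1}^mS(u_i)f(T(u_i))
 +\sum_{\ell=0}^L\frac1{m_\ell}\sum_{i=1}^{m_\ell}
 \bar R_\ell(u_{\ell,i})f(T(u_{\ell,i})).
\end{equation}
It is a weighted sum of values of $f$ at independent samples from $q$. The weights
do not depend on $f$. Unlike those in \cite{AP}, they can be negative.

\subsubsection{Matching cost complexity bounds}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $s>0$, $r\in[1,\infty]$, and $A\ge1$. There are constants
$K=K(d,s,r,A)\ge1$ and $A_0=A_0(d,s)$ such that the following hold for every
hierarchy and every $0<\eps\le1$.
\begin{enumerate}
\item[(a)] On every instance and for every measurable $f$ with $|f|\le1$, the
estimator \eqref{eq:est} satisfies
\[
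 \E\big[(\hat f_\eps-\E_p[f])^2\big]\le K\eps,\qquad
 \cost(\hat f_\eps)\le K\Psi(\eps).
\]
\item[(b)] Let $A\ge A_0$ and let $f_0$ be the indicator function of
$\R^d\setminus T([1/8,3/8]^d)$. Every method for $\E_p[f_0]$ whose expected costs
are at most $\Psi(\eps)/K$ on all instances has MSE greater than $\eps/K$ on some
instance.
\end{enumerate}
In particular, for $A\ge A_0$ and $\eps\le1/K$,
\begin{equation}\label{eq:comp}
 K^{-1}\Psi(K\eps)\le\comp(\eps)\le K\Psi(\eps/K).
\end{equation}
\end{theorem}

A query of an accurate model gives information about all coarser levels at once.
To control this effect in the lower bound, we first pass to levels whose costs are
well separated.

\begin{lemma}\label{lem:select}
Let $\{\ell_0,\dots,\ell_1\}$ be $\{0,\dots,J\}$ or, if $J<L$, the set
$\{J+1,\dots,L\}$. It has a subset $\lev$ such that
$\kappa_{\ell'}\ge2\kappa_\ell$ for all $\ell<\ell'$ in $\lev$,
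$x_\ell\gtrsim2^{-(\ell-\ell_0)}$ for $\ell\in\lev$, and
$\sum_{\ell\in\lev}x_\ell\gtrsim1$.
\end{lemma}

\begin{proof}
On the given range, the $x_\ell$ sum to one and are proportional to
$t_\ell^a\kappa_\ell^b$, where $a>0$ and $0<b<1$ depend only on $d,s,r$. Select
$\ell_0$, and then repeatedly select the first index at which $\kappa_\ell$ is at
least twice its value at the last selected index. If $\ell$ is the last selected
index with $\ell\le\ell'$, then $x_{\ell'}\le2\cdot2^{-a(\ell'-\ell)}x_\ell$. The
selected $x_\ell$ therefore sum to at least $\bar x=(1-2^{-a})/2$. Discarding
those with $x_\ell<2^{-(\ell-\ell_0)}\bar x/4$ removes at most $\bar x/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 proves (a), and Parts 2--5 prove (b).

\medskip\noindent\emph{Part 1: Costs and error of the estimator}

The interpolants and samples of level $\ell$ need $\lesssim N_\ell$ evaluations by
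\eqref{eq:N}, and each of these costs at most $2\kappa_\ell$. The cost bound
follows from \eqref{eq:alloc}.

Condition on the interpolants. Since $v_L=S+\sum_\ell R_\ell$ and
$|x-\proj_{[-b,b]}(x)|\le|x|^{\rb}b^{1-\rb}$, the conditional bias of $\hat Z(f)$
is at most
\[
 \|v_L-w\|_1+\sum_{\ell>J}(N_\ell\sqrt\eps)^{1-r}\|R_\ell\|_r^r
\]
in absolute value. By Minkowski's inequality, Lemma~\ref{lem:bands}, and
\eqref{eq:alloc}, its root mean square is
\[
 \lesssim t_L+\sum_{\ell>J}(N_\ell\sqrt\eps)^{1-r}t_\ell^r
 =t_L+\sqrt\eps\sum_{\ell>J}x_\ell\le2\sqrt\eps .
\]
The conditional variance is at most
$\eps\|S\|_2^2+\sum_\ell\|\bar R_\ell\|_2^2/N_\ell$. Lemma~\ref{lem:bands} gives
\[
 \big(\E\|S\|_2^2\big)^{1/2}
 \le A+\sum_{\ell\ge1}\big(A^{2-\rb}\,\E\|\Delta_\ell\|_{\rb}^{\rb}\big)^{1/2}
 \lesssim1 .
\]
For the residuals, we combine the pointwise bounds with the $L^{\rb}$ bounds. Note
that $b_{\ell-1}\le b_\ell$ for $1\le\ell\le J$ by \eqref{eq:N}. Hence
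\[
 \frac{\E\|\bar R_\ell\|_2^2}{N_\ell}\lesssim
 \begin{cases}
 N_0^{-1-2\sigma}\le\eps,&\ell=0,\\
 N_\ell^{-\sigma(2-\rb)}\,t_\ell^{\rb}/N_\ell=x_\ell\,\eps,&1\le\ell\le J,\\
 (N_\ell\sqrt\eps)^{2-r}\,t_\ell^r/N_\ell=x_\ell\,\eps,&\ell>J.
 \end{cases}
\]
Summing over the levels shows that $\E[(\hat Z(f)-Z(f))^2]\lesssim\eps$, and this
includes $f=1$. Finally, $Z\ge1/A$ and $|\E_p[f]|\le1$ imply
\[
 |\hat f_\eps-\E_p[f]|\le A\,|\hat Z(f)-Z(f)|+A\,|\hat Z(1)-Z| ,
\]
which proves (a).

\medskip\noindent\emph{Part 2: A family of instances}

Let $w^\circ$ be the weight function of $\exp(-\|\theta\|^2/2)$. Its derivatives
of every order are bounded, so it satisfies Assumption~\ref{as:target} with a
constant that we call $A_0/2$. It is bounded away from zero on
$Q^\circ=[1/8,3/8]^d$. Fix a nonzero $\psi\in\mathcal C_c^\infty(D)$ with
$0\le\psi\le1$.

Let $\lev$ be a set from Lemma~\ref{lem:select}. For $\ell\in\lev$, Parts 4 and 5
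will specify numbers $M_\ell$ and $H_\ell$ and integers $1\le k_\ell\le n_\ell^d$,
where $n_\ell=\lceil M_\ell^{1/d}\rceil$, such that
\begin{equation}\label{eq:design}
 M_\ell\gtrsim1,\qquad M_{\ell'}\le\vartheta M_\ell\quad(\ell<\ell'),\qquad
 H_\ell\lesssim M_\ell^{-\sigma},\qquad
 H_\ell\,(k_\ell/M_\ell)^{1/r}\lesssim t_\ell ,
\end{equation}
with a constant $\vartheta=\vartheta(d,s,r)<1$.

For each $\ell\in\lev$, divide $Q^\circ$ into $n_\ell^d$ congruent open cubes,
called cells. Fix $k_\ell$ disjoint \emph{groups}, each consisting of
$G_\ell=\lfloor n_\ell^d/k_\ell\rfloor\asymp M_\ell/k_\ell$ cells. In each group,
mark one cell uniformly at random. The \emph{bump} of the group is
$\eta H_\ell\psi$, transplanted to the marked cell, where $\eta>0$ is a small
constant. The groups of all levels are partitioned into \emph{blocks}, and block
$j$ receives a fair bit $\xi_j\in\{0,1\}$. All marks and bits are independent. Let
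$B_\ell$ be the sum of the bumps of level $\ell$ whose block has bit one, and set
\begin{equation}\label{eq:hard}
 w=w^\circ-\sum_{\ell\in\lev}B_\ell,\qquad
 w_h=w^\circ-\sum_{\ell\in\lev:\ \delta(h)\le t_\ell}B_\ell .
\end{equation}

We check that every outcome is an instance if $\eta$ is small enough. By
\eqref{eq:design}, we have $\sum_\ell H_\ell\lesssim1$. Thus
$w^\circ/2\le w\le w_h\le w^\circ$ for small $\eta$, which gives the bounds on $w$
and $Z$. Next, $\|B_\ell\|_r\lesssim\eta t_\ell$, and so
\[
 \|w_h-w\|_r\lesssim\eta\sum_{\ell:\ t_\ell<\delta(h)}t_\ell\le2\eta\,\delta(h).
\]
To verify \eqref{eq:local}, let $k=\lfloor s\rfloor+1$ and let $Q$ have side
length $a$. If $M_\ell^{-1/d}\le a$, approximate $B_\ell$ on $Q$ by zero, with
error $\lesssim\eta M_\ell^{-s/d}$. Otherwise use a Taylor polynomial of degree
$k-1$, with error $\lesssim\eta M_\ell^{(k-s)/d}a^k$. The $M_\ell$ decrease
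geometrically and $k>s$, so the errors of both kinds sum to $\lesssim\eta a^s$. We
fix $\eta=\eta(d,s,r)$ so small that both assumptions hold with the constant
$A_0$. A bump of level $\ell$ then has integral $V_\ell\asymp H_\ell/M_\ell$.

\medskip\noindent\emph{Part 3: Error caused by bumps that are not found}

Run a method on the random instance \eqref{eq:hard}. Expectations are now over the
seed, the marks, and the bits. Let $X=\hat f-\E_p[f_0]$. We may assume that
$\E[X^2]<\infty$. Write $\ell(i)$ for the level of group $i$, and let
$W_j=\sum_{i\in j}V_{\ell(i)}$ be the total integral of the bumps in block $j$.
Say that a query $(h,u)$ \emph{inspects} a cell of level $\ell$ if $u$ lies in the
cell and $\delta(h)\le t_\ell$. Let $\nu_i$ be the number of queries that inspect
a cell of group $i$, and let $\mathcal E_j$ be the event that no marked cell of
block $j$ is inspected.

Flipping $\xi_j$ changes only the answers to queries that inspect a marked cell of
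block $j$. The runs before and after the flip therefore agree until such a query
is made. Consequently $\mathcal E_j$ is invariant under the flip, and on
$\mathcal E_j$ the whole run is unchanged. Put
$Y_j=(2\xi_j-1)\mathbf 1_{\mathcal E_j}$. The flip preserves the probability
measure and changes the signs of $\hat fY_j$ and of $Y_jY_{j'}$ for $j'\ne j$.
Hence the $Y_j$ are orthogonal to each other and to $\hat f$.

On the other hand, $\E_p[f_0]=Z^{-1}\int_{D\setminus Q^\circ}w^\circ$. Switching
$\xi_j$ from zero to one lowers $Z$ by $W_j$, and so it raises $\E_p[f_0]$ by
$\gtrsim W_j$. It follows that $|\E[XY_j]|\gtrsim W_j\Prob(\mathcal E_j)$. Since
$\E[Y_j^2]=\Prob(\mathcal E_j)$, Bessel's inequality gives
$\E[X^2]\gtrsim\sum_jW_j^2\,\Prob(\mathcal E_j)$.

Given $\xi_j=0$, the run is independent of the marks of block $j$. By invariance
under the flip and a union bound,
\[
 1-\Prob(\mathcal E_j)=1-\Prob(\mathcal E_j\mid\xi_j=0)
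 \le\sum_{i\in j}\frac{\E[\nu_i\mid\xi_j=0]}{G_{\ell(i)}}
 \le2\sum_{i\in j}\frac{\E[\nu_i]}{G_{\ell(i)}} .
\]
A query $(h,u)$ inspects at most one cell per level, and it does so only on levels
with $\kappa_\ell\le c(h)$. These $\kappa_\ell$ sum to at most $2c(h)$ by
Lemma~\ref{lem:select}. We have shown that
\begin{equation}\label{eq:info}
 \E[X^2]\gtrsim\sum_jW_j^2\Big(1-2\sum_{i\in j}\frac{\E[\nu_i]}{G_{\ell(i)}}\Big),
 \qquad \sum_i\kappa_{\ell(i)}\E[\nu_i]\le2\,\E[\cost].
\end{equation}

\medskip\noindent\emph{Part 4: Costs of order $\Psi_1$ are necessary}

Take $\lev\subset\{0,\dots,J\}$ and $M_\ell=N_\ell$, and let every group be its
own block. The first two conditions in \eqref{eq:design} follow from \eqref{eq:N}.
Since $x_\ell\gtrsim2^{-\ell}$ and $\rb\ge1$, equations \eqref{eq:alloc} and
\eqref{eq:star} give $N_\ell^\mu=t_\ell^{\rb}/(x_\ell\eps)\lesssim N_*^\mu$. Hence
\begin{equation}\label{eq:slack}
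 t_\ell N_\ell^\sigma\lesssim2^{-\ell},\qquad\ell\in\lev .
\end{equation}

If $r\ge2$, take $H_\ell=t_\ell$ and $k_\ell=n_\ell^d$. If $r<2$, take
$H_\ell=N_\ell^{-\sigma}$ and $k_\ell=\min\{n_\ell^d,\lceil y_\ell\rceil\}$ with
$y_\ell=t_\ell^rN_\ell^{1+r\sigma}$. In the latter case $y_\ell\lesssim N_\ell$ by
\eqref{eq:slack}. Moreover, $t_\ell>t_\dagger/2$ and
$N_\ell\ge(t_\ell^r/\eps)^{1/\mu}\gtrsim N_\dagger$, so
$y_\ell\gtrsim t_\dagger^rN_\dagger^{1+r\sigma}=1$. Thus $k_\ell\asymp y_\ell$.

In both cases the last two conditions in \eqref{eq:design} hold, and
\[
 k_\ell V_\ell^2\asymp t_\ell^{\rb}N_\ell^{-\mu}=x_\ell\,\eps,\qquad
 \frac{V_\ell^2}{G_\ell}\asymp\frac{x_\ell\,\eps}{N_\ell}
 =\frac{\eps\,\kappa_\ell}{\Psi_1}.
\]
Insert this into \eqref{eq:info} and use $\sum_{\lev}x_\ell\gtrsim1$. We obtain
$\E[X^2]\ge c_1\eps\,(1-c_2\E[\cost]/\Psi_1)$ with positive constants $c_1,c_2$
that depend only on $d,s,r$.

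\medskip\noindent\emph{Part 5: Costs of order $\Psi_2$ are necessary}

Let $J<L$, so that $1<r<2$. Take $\lev\subset\{J+1,\dots,L\}$, put all groups into
a single block, and set
\[
 k_\ell=1,\qquad
 M_\ell=\frac{\Psi_2}{\kappa_\ell}=\Big(\frac{t_\ell}{x_\ell\sqrt\eps}\Big)^{r'},
 \qquad H_\ell=t_\ell M_\ell^{1/r}.
\]
Then $M_\ell\ge2^{-r'}$, and the second and fourth conditions in \eqref{eq:design}
hold, with $\vartheta=1/2$. Lemma~\ref{lem:select} gives
$t_\ell/x_\ell\lesssim t_\dagger$, so $M_\ell\lesssim N_\dagger$ by
\eqref{eq:dagger}. Hence
$H_\ell M_\ell^\sigma\lesssim t_\dagger N_\dagger^{\sigma+1/r}=1$, which is the
third condition. We have $V_\ell\asymp t_\ell M_\ell^{-1/r'}=x_\ell\sqrt\eps$, so
the block has total integral $\asymp\sqrt\eps$. Since
$G_\ell\ge\Psi_2/\kappa_\ell$, inequality \eqref{eq:info} gives
$\E[X^2]\gtrsim\eps$ whenever $\E[\cost]\le\Psi_2/8$.

One of $\Psi_1$ and $\Psi_2$ is at least $\Psi(\eps)/2$. For the corresponding
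construction and sufficiently large $K$, the bound $\E[\cost]\le\Psi(\eps)/K$
implies $\E[X^2]>\eps/K$. Since $\E[X^2]$ is an average of the MSE over finitely
many instances, (b) follows.
\end{proof}

\subsubsection{Discussion of the cost complexity bounds}

We now evaluate $\Psi$ for the hierarchies of \cite{AP}.

\begin{corollary}\label{cor:power}
Let \eqref{eq:power} hold with $\gamma>0$, and let $\zeta$ be as in
\eqref{eq:zeta}. Put $\lambda=1+1/\mu$ if $\gamma=\rb/\mu$, put $\lambda=r'$ if
$1<r<2$ and $\gamma=r'$, and put $\lambda=0$ otherwise. Then, for $\eps\le1/K$,
\[
 \comp(\eps)\lesssim
 \min\big\{C\eps^{-d/(d+2s)},\ \eps^{-\zeta}\log^\lambda(2/\eps)\big\}.
\]
For $A\ge A_0$, the reverse inequality holds if $\gamma<\rb/\mu$ or if
$C\ge\eps^{-\gamma/2}$.
\end{corollary}

\begin{proof}
Let $\omega_\ell=(t_\ell^{\rb}/\eps)^{1/\mu}$ for $\ell\le J$ and
$\omega_\ell=(t_\ell/\sqrt\eps)^{r'}$ for $\ell>J$. Then $\Psi_1$ and $\Psi_2$
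have the form $(\sum_\ell(\kappa_\ell\omega_\ell)^b)^{1/b}$, with $b=\mu/(1+\mu)$
and $b=1/r'$, respectively. On the two ranges, $\omega_\ell$ decreases
geometrically from $N_*$ and from at most $N_\dagger\le N_*$. Therefore
\begin{equation}\label{eq:crude}
 \kappa(t_0)N_*\le\Psi(\eps)\lesssim CN_*\qquad\text{for every hierarchy.}
\end{equation}

Next, $\kappa_\ell\le t_\ell^{-\gamma}$, and the two are comparable if
$C\ge\eps^{-\gamma/2}$. The sequence $t_\ell^{-\gamma}\omega_\ell$ is geometric on
each range. It is constant on the first range exactly if $\gamma=\rb/\mu$, and on
the second exactly if $\gamma=r'$. Because $\rb/\mu<r'$ for $1<r<2$, a range on
which it is constant also carries its maximum, up to a constant factor. Such a
range has $\asymp\log(1/\eps)$ terms for small $\eps$, which gives the factor
$\log^\lambda(2/\eps)$.

It remains to find the largest endpoint value. Denote the three entries of the
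maximum in \eqref{eq:zeta} by $\zeta_1,\zeta_2,\zeta_3$. For $1<r<2$, the values
at $\ell=0,J,L$ are of order $\eps^{-\zeta_1},\eps^{-\zeta_2},\eps^{-\zeta_3}$ by
\eqref{eq:star} and \eqref{eq:dagger}. For $r=1$, only the first two occur, and
$\zeta_3<\zeta_2$. For $r\ge2$, only the first and third occur, and
$\zeta_2\le((d+2s)\zeta_1+d\zeta_3)/(2d+2s)$. In all cases the largest value is of
order $\eps^{-\zeta}$. If $\gamma<\rb/\mu$, then $\zeta=\zeta_1$ and the asserted
minimum equals $\kappa(t_0)N_*$. The claims now follow from \eqref{eq:comp} and
\eqref{eq:crude}.
\end{proof}

For every $C$ and $\gamma$, this bound is smaller than \eqref{eq:AP} by at least a
factor of order $\eps^{-2s/(d+2s)}$. To compare with multilevel Monte Carlo, note
that weights clipped to $[0,A]$ have level variances $\lesssim t_\ell^{\rb}$. The
usual analysis \cite{Giles,SST} then gives the exponent
$1+\max\{0,\gamma-\rb\}/2$. We have $\zeta<1$ if $r\ge2$ and $\gamma<2$, and also
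if $\gamma\le r<2$. As a function of $\gamma$, the exponent $\zeta$ has slope at
most $1/2$, so for $r<2$ it is strictly below the multilevel exponent for all
$\gamma$. It is also always below $\gamma/2+d/(d+2s)$, the exponent of Bakhvalov's
number of evaluations made with a single surrogate of accuracy $\sqrt\eps$.

The theorem also identifies the context-aware fidelity. Let $\gamma<\rb/\mu$ and
$C\ge t_0^{-\gamma}$. Then $x_0\gtrsim1$, so a fixed share of the budget is spent
at accuracy $t_0=\eps^{s/(d+2s)}$, in contrast to the accuracy
$\eps^{1/(1+\gamma)}$ selected in \cite{AP}. This choice is forced. Suppose that a
method with MSE at most $\eps$ uses no model with $t/\rho<\delta(h)\le t$, where
$t=(K\eps)^{s/(d+2s)}$ and $\rho>1$. Applying \eqref{eq:comp} and \eqref{eq:crude}
to the remaining models shows that its worst-case costs are
$\gtrsim\min\{C,\rho^\gamma t^{-\gamma}\}N_*$. It thus loses a factor of order
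$\rho^\gamma$, up to the point where it is no better than using the high-fidelity
model alone.

\begin{remark}\label{rm:onesided}
The instances \eqref{eq:hard} are of the kind considered in \cite{AP}. Their
potentials are smooth, satisfy $\|\theta\|^2/2\le\Phi_h\le\Phi$, and equal
$\|\theta\|^2/2$ outside a compact set that does not contain the origin. Every
Laplace approximation is therefore standard Gaussian.

Without a condition on $Z_h$, the one-sided inequality in
Proposition~\ref{prop:potentials}(b) allows useless surrogates. Suppose that
$c(h)\to\infty$ as $h\downarrow0$. Take \eqref{eq:hard} for the hierarchy that
consists of $h=0$ alone, and add the surrogates $w_h=w^\circ$ if $c(h)<C$ and
$w_h=w$ otherwise. They converge to $w$ and satisfy $\Phi_h\le\Phi$, but only
queries that cost at least $C$ are informative. By \eqref{eq:comp} and
\eqref{eq:crude} with $\kappa\equiv C$, the optimal costs under
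Assumption~\ref{as:target} and the one-sided inequality alone are of order
$C\eps^{-d/(d+2s)}$.
\end{remark}

\begin{remark}\label{rm:literal}
Under exactly the hypotheses of \cite[Theorem~2]{AP}, costs $o(1/\eps)$ suffice
for each fixed problem. For small $h$, these hypotheses bound the ratio of $p$ to
its Gaussian biasing density by a $p$-integrable function of the form
$\exp(a\|\theta\|^2+b)$. A Gaussian density is at most a multiple of $q$, so
$w\in L^2(D)$. Lemma~\ref{lem:interp} and the density of $\mathcal C_c^\infty(D)$
in $L^2(D)$ give $\E\|w-\Pi_Nw\|_2^2\to0$. Now use \eqref{eq:est} with $A\ge1/Z$,
$L=0$, $S=\Pi_Nw$, $\bar R_0=w-S$, $m=N^2$, and $m_0=N$. Then $\hat Z(f)$ is
unbiased with variance $o(1/N)$, and the last step of Part 1 gives MSE $o(1/N)$
from $O(N)$ evaluations.
\end{remark}

\subsection{Computational procedure}\label{sec:procedure}

Algorithm~\ref{alg} collects the steps. No query depends on the answer to another,
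so all model evaluations can run in parallel. Apart from them, the algorithm needs
$\lesssim1/\eps+\Psi(\eps)$ evaluations of $f$ and
$\lesssim\eps^{-1}\log(2/\eps)+\Psi(\eps)$ elementary operations. The savings are
therefore relevant when model evaluations dominate the runtime. The constant $A$
is an input, as are the constants in \cite[Algorithm~1]{AP}. Our constants grow
rapidly with $d$ and $s$, and we have not optimized them.

\begin{algorithm}[ht]
\caption{Context-aware importance sampling with confined weights}\label{alg}
\begin{algorithmic}[1]
\State Input: $\eps,d,s,r,A$ and the hierarchy $(c,\delta)$
\State Compute $t_\ell,J,L,N_\ell$ from \eqref{eq:star}--\eqref{eq:alloc} and
select $h_0,\dots,h_L$
\State Offline: interpolate each $w_{h_\ell}$ three times, which determines the
bands $I_\ell$ in \eqref{eq:bands}
\State Online: evaluate $S$ at $m$ uniform points and each $\bar R_\ell$ at
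$m_\ell$ uniform points, using \eqref{eq:split}
\State \Return the weighted samples that define \eqref{eq:est}
\end{algorithmic}
\end{algorithm}

\section{Bayesian inverse problems}\label{sec:bip}

Section~\ref{sec:bipsetup} states an assumption on the forward maps.
Section~\ref{sec:bipcost} shows that both parts of Theorem~\ref{thm:main} carry
over to the resulting posteriors.

\subsection{Setup of the inverse problem}\label{sec:bipsetup}

Let $\map:\R^d\to\R^{d'}$ be the forward map, $y$ the data, $\Gamma$ the positive
definite covariance of additive Gaussian noise, and $\pi_{\mathrm{pr}}$ a Gaussian
prior density. The un-normalized posterior is
\[
 \tilde p(\theta)=\varphi(\map(\theta))\,\pi_{\mathrm{pr}}(\theta),\qquad
 \varphi(z)=\exp\big(-\tfrac12(y-z)^T\Gamma^{-1}(y-z)\big).
\]
Replacing $\map$ by a surrogate map $\map_h$, which costs $c(h)$ to evaluate,
defines $\tilde p_h$.

\begin{assumption}[Forward maps]\label{as:map}
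There are a positive integer $s$ and a constant $B\ge1$ such that
$\map\in\mathcal C^s$ and, for all $\theta$, all $h$, and all multi-indices $j$
with $|j|\le s$,
\[
 \|\partial^j\map(\theta)\|\le\ee^{B(1+\|\theta\|)},\qquad
 \|\map_h(\theta)-\map(\theta)\|\le\delta(h)\,\ee^{B(1+\|\theta\|)} .
\]
\end{assumption}

In \cite[Section~4]{AP}, the map $\map$ is $\mathcal C^2$ and globally Lipschitz,
and the model error grows at most linearly in $\|\theta\|$. These hypotheses imply
Assumption~\ref{as:map} with $s=1$. We need no condition on Laplace
approximations.

\subsection{Optimal costs in terms of the model error}\label{sec:bipcost}

\begin{theorem}\label{thm:bip}
Under Assumption~\ref{as:map}, Theorem~\ref{thm:main}(a) applies with $r=\infty$
and with $A$ depending only on $s,B,y,\Gamma$, and the prior. For the standard
Gaussian prior, $d'=1$, $y=0$, and $\Gamma=1$, the lower bound of
Theorem~\ref{thm:main}(b) with $r=\infty$ holds over the maps that satisfy
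Assumption~\ref{as:map}, also for methods that observe $\map_h$ itself.
\end{theorem}

\begin{proof}
The function $\varphi$ and each of its derivatives are bounded. By the chain rule,
the derivatives of $w$ up to order $s$ are bounded by a polynomial times
$\ee^{sB\|\theta\|}\pi_{\mathrm{pr}}(\theta)$, and hence by a constant. Since
$\varphi$ is Lipschitz, $|w_h-w|$ is at most a constant times
$\delta(h)\ee^{B\|\theta\|}\pi_{\mathrm{pr}}/q$, and hence at most a constant times
$\delta(h)$. Integration over the unit ball, where $\|\map\|\le\ee^{2B}$, bounds
$Z$ from below. Thus Assumptions~\ref{as:target} and~\ref{as:error} hold.

For the lower bound, take the instances of Part 4 with $r=\infty$ and define
\[
 \map_h=\big(1-2\log(w_h/w^\circ)\big)^{1/2}\circ T^{-1},\qquad\map=\map_0 .
\]
The resulting posterior weights are a fixed multiple of $w_h$, and a value of
$\map_h$ carries the same information as a value of $w_h$. By \eqref{eq:slack},
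all derivatives of $\sum_\ell B_\ell$ up to order $s$ are
$\lesssim\eta\sum_\ell t_\ell N_\ell^\sigma\lesssim\eta$. The map $\map_h$ is a
fixed smooth function of $w_h/w^\circ\in[1/2,1]$ and equals one outside the
compact set $T(Q^\circ)$. Hence the derivatives of $\map-1$ up to order $s$ are
$\lesssim\eta$, and $|\map_h-\map|\lesssim\eta\,\delta(h)$. After decreasing
$\eta$, Assumption~\ref{as:map} holds with $B=1$.
\end{proof}

Combining this with the evaluation of $\Psi$ in Corollary~\ref{cor:power} gives
the counterpart of \cite[Corollary~1]{AP}.

\begin{corollary}\label{cor:bip}
Let Assumption~\ref{as:map} and \eqref{eq:power} hold with $0<\gamma<2$. Posterior
expectations of test functions with $|f|\le1$ can be estimated with MSE $\eps$ at
costs of order
\[
 \min\big\{C\eps^{-d/(d+2s)},\ \eps^{-(d+\gamma s)/(d+2s)}\big\},
\]
and no method achieves a smaller order for all such inverse problems.
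\end{corollary}

\section{Example: steady-state heat conduction}\label{sec:example}

We derive the rates for the first model problem of \cite{AP}; we report no
numerical experiments. The temperature $\mathsf u$ solves $-(a\mathsf u')'=1$ on
$(0,1)$ with $\mathsf u(0)=0$ and $\mathsf u'(1)=0$. Here
$\log a=\sum_{i=1}^6\theta_i\phi_i$ with fixed smooth functions $\phi_i$. We let
$\map$ consist of point values of the exact solution
$\mathsf u(x)=\int_0^x(1-z)/a(z)\,\mathrm dz$. This map is not globally Lipschitz,
but each of its derivatives grows at most exponentially in $\|\theta\|$.

Let $\map_h$ come from linear finite elements with mesh width $h$. On an element
with midpoint $x$ and mean diffusivity $\bar a$, the Galerkin equations give the
slope $(1-x)/\bar a$. The error bounds for the midpoint rule and for linear
interpolation then show that $\|\map_h-\map\|\le h^2\ee^{B(1+\|\theta\|)}$ for
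some $B$. Hence Assumption~\ref{as:map} holds for every $s$ with $\delta(h)=h^2$.
Since $c(h)$ is of order $1/h$, we have $\kappa(t)=O(t^{-1/2})$, which suffices
for the upper bound in Corollary~\ref{cor:bip} with $\gamma=1/2$. The costs are
$O(\eps^{-(12+s)/(12+4s)})$, with a constant that depends on $s$. The exponent is
$13/16$ for $s=1$, $7/10$ for $s=2$, and $1/2$ for $s=6$, and it tends to $1/4$ as
$s\to\infty$. Both \eqref{eq:AP} and multilevel Monte Carlo have exponent one.

\appendix
\section{Proof of Lemma~\ref{lem:interp}}\label{app}

\begin{proof}
In each coordinate of the reference cube, the nodes are at least $1/k$ apart.
Every tensor-product Lagrange basis polynomial is therefore bounded by
$k^{(k-1)d}$ on that cube. On a cube $Q$ of the partition, with nodes
$u_1,\dots,u_{k^d}$, this gives
\begin{equation}\label{eq:lebesgue}
 \sup_Q|\Pi_Nz|\le k^{kd}\cdot\frac1{k^d}\sum_{j=1}^{k^d}|z(u_j)| .
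\end{equation}
Let $P$ be the polynomial from \eqref{eq:local} for $Q$. Interpolation reproduces
$P$, so \eqref{eq:lebesgue} with $z=w-P$ yields
$|w-\Pi_Nw|\le(1+k^{kd})An^{-s}\le\Lambda AN^{-\sigma}$ on $Q$.

Each node is uniformly distributed in its own subcube, and these $k^d$ subcubes
partition $Q$. By \eqref{eq:lebesgue} and Jensen's inequality,
\[
 \E\int_Q|\Pi_Nz|^\rho\le\Lambda^\rho\,\frac{|Q|}{k^d}\sum_j\E|z(u_j)|^\rho
 =\Lambda^\rho\int_Q|z|^\rho .
\]
Summing over the cubes proves the second claim.
\end{proof}

\end{document}
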